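# Improving on the Fast Adaptive Unknown Input Observer: Sharp Order–Attenuation Exponents for a Family of Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohite, Sheikh and Wagh design a fast adaptive unknown input observer (FAUIO) for Lipschitz systems through an LMI that certifies a global $\mathcal H_\infty$ level. This paper determines how far observers of higher order can lower that level, on an explicit family of stable plants with $k+3$ states and one scalar nonlinearity. The competing observers are differential equations or inclusions without state jumps. For one parameter choice, the LMI certifies a level of about $2^k$, while a causal estimator with unlimited memory attains $\sqrt{k+7}$. With a sine nonlinearity, the best level at order $N\ge k+2$ is $1+2^kN^{-3/2}$, up to factors polynomial in $k$. No non-affine Lipschitz nonlinearity allows an exponent above $2$, and the exponent $2$ is attained. For another parameter choice and certain analytic nonlinearities, the LMI level is asymptotically optimal among observers of all finite orders, although its ratio to the causal optimum tends to infinity.

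## 1. Introduction

Faults and attacks on actuators and sensors must be reconstructed before they can be compensated. Model-based methods do this with an observer, whose quality is commonly measured by the $\mathcal H_\infty$ gain from disturbances and fault rates to the estimation error.

Several designs are available for Lipschitz plants. The fast adaptive law of [2] and the unknown input observer of [3] were combined in [1], where a matrix multiplier is used to reduce conservatism. In [4], the observer is enlarged by chains of integrators. These works give sufficient conditions, and they leave open how much further states could achieve.

For linear plants, an estimator of the order of the weighted plant suffices [5]. For nonlinear plants, the general solution propagates an infinite-dimensional information state [6]. Continuous-time moving horizon estimators retain a segment of the data [7], and the recent optimal differentiators of [8] retain all of it. These constructions do not show that such memory is needed for near-optimal $\mathcal H_\infty$ performance. The closest published impossibility result known to me is [9], which excludes exact finite-dimensional filters for the stochastic cubic sensor but does not concern approximation.

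This paper quantifies the exchange between order and attenuation. The approach has three steps:

1. A disturbance is hidden behind an unstable zero, as in a zero-dynamics attack [10]. Its amplitude is revealed only after it has passed through the nonlinearity.
2. The Borsuk–Ulam theorem gives two known inputs that the observer confuses. This use of the theorem comes from approximation theory [11, 12].
3. Matching observers store a sparse summary of the past. One of them uses the streaming algorithm of [13, 14].

The contributions concern the plants (5), the global criterion (2) and the observers of Definition 1:

I) For the sine, which is the nonlinearity of the robot in [1], the exact exponent of the trade-off is $3/2$.

II) Every fixed non-affine nonlinearity requires an order exponential in $k$ for near-optimal estimation. The most favourable exponent is exactly $2$. Affine plants need order at most $2k+2$.

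III) There are plants on which no finite order improves the LMI of [1] by more than a factor $1+o(1)$, while unlimited memory improves it by an unbounded factor.

Section 2 collects the tools. Section 3 introduces the plants and solves the LMI. Section 4 derives the lower bounds, and Section 5 the matching observers. Section 6 compares the levels, and Section 7 concludes.

**Notations:**

- $|\cdot|$ is the Euclidean norm, $|x|_P^2=x^\top Px$, and $\|\cdot\|$ is the $\mathcal L_2$ norm.
- $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.
- $h_i(t)=t^{i-1}e^{-t}/(i-1)!$ for $t\ge0$. It is a probability density bounded by $1$.
- $S$ is a random variable with density $h_k$. Its mean and variance are $k$, and $\mathbb E e^{-sS}=(1+s)^{-k}$ for $s>-1$.
- A set-valued map is *regular* if it is upper semicontinuous with nonempty compact convex values.
- $\mathbb S$ is the unit sphere of a norm on $\mathbb R^{N+1}$.

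## 2. Preliminaries

The Borsuk–Ulam theorem states that a continuous map $\mathbb S\to\mathbb R^N$ identifies two antipodal points. The following version also covers sliding modes.

**Lemma 1.** Let $\mathcal G$ be regular on $[0,T]\times\mathbb R^N\times\mathbb S$. Suppose that every solution of $\dot z\in\mathcal G(t,z,\theta)$, $z(0)=z_0$, extends to $[0,T]$. Then, for some $\theta$, a solution for $\theta$ and a solution for $-\theta$ coincide at time $T$.

*Proof.* By the approximate selection theorem [15, §1.12], there are locally Lipschitz functions $G_j$ whose graphs lie within $1/j$ of the graph of $\mathcal G$. If $\theta_j\to\theta$, uniformly bounded solutions of $\dot z=G_j(t,z,\theta_j)$ have a subsequence converging to a solution of the inclusion. This follows from the Arzelà–Ascoli theorem and the convergence theorem [15, §1.4].

For large $j$, these solutions are bounded uniformly in $j$ and $\theta$. Otherwise, stopping them on spheres of increasing radius and taking a diagonal subsequence would give a solution of the inclusion that escapes by time $T$. Apply the Borsuk–Ulam theorem to the endpoint map of $G_j$ and pass to a subsequence. ∎

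**Lemma 2 (oversampling).** There is a Schwartz function $K$ such that, for every finite complex measure $m$ on $[-3,3]$, the function $\Psi(c)=\int e^{icx}\,dm(x)$ satisfies
$$\Psi(c)=\sum_{n\in\mathbb Z}\Psi(n)K(c-n).$$

*Proof.* Take a smooth $\chi$ supported in $(-\pi,\pi)$ and equal to $1$ on $[-3,3]$. Expand $\chi(x)e^{icx}$ in a Fourier series and integrate against $m$. ∎

**Lemma 3 (sparse storage).** Real vectors of a given length with at most $M$ nonzero entries can be encoded linearly in $\mathbb R^{2M}$ and decoded by a Lipschitz map.

*Proof.* Use a Vandermonde matrix with $2M$ rows and distinct nodes. Any set of at most $2M$ columns is independent, so the encoding has a Lipschitz inverse on its image. Extend this inverse coordinatewise. ∎

## 3. A family of plants for the FAUIO design

### 3.1. Problem statement

With scalar nonlinearities and no measurement noise, the systems of [1] read
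$$\dot x=Ax+Bu+G\mathbf g(Hx)+E_ff_a+E\omega,\qquad y=Cx+D_ff_s,\tag{1}$$
where $\mathbf g$ acts componentwise with slopes in $[0,1]$.

An *experiment* consists of an initial state, an initial guess for $(x,f_s,f_a)$, and the external signals. Here $u$ is continuous, $f_s$ is $C^1$, and $f_a,\omega$ are locally absolutely continuous with $\bar\omega=(\omega,\dot\omega,\dot f_a)\in\mathcal L_2$.

Let $e$ be the error in $(x,f_s,f_a)$, and let $e_0$ be the error of the guess. As in [1], an estimator has *level* $\gamma>0$ if there is $\nu$ such that every experiment satisfies
$$\|e\|^2\le\nu|e_0|^2+\gamma^2\|\bar\omega\|^2.\tag{2}$$

Put $\zeta=(x,f_s)$, $\mathcal T=[I\ \ 0]$, $\bar C=[C\ \ D_f]$ and $\tilde y=y-\bar C\hat\zeta$. The FAUIO of [1] can be written as
$$\begin{aligned}\tfrac{d}{dt}(\hat\zeta-Fy)&=L_1\big(A\hat x+Bu+G\mathbf g(H\hat x)+E_f\hat f_a\big)+\mathcal K\tilde y,\\ \dot{\hat f}_a&=\beta L_2(\tilde y+\dot{\tilde y}),\qquad [L_1\ \ F]=\begin{bmatrix}\mathcal T\\ \bar C\end{bmatrix}^\dagger .\end{aligned}\tag{3}$$

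**Definition 1.** An *observer of order $N$* is a system
$$\dot z\in\mathcal F(t,z,u,y,\dot y),\qquad(\hat x,\hat f_s,\hat f_a)=\mathcal O(t,z,u,y,\dot y),\qquad z\in\mathbb R^N,\tag{4}$$
where $\mathcal F$ is regular, $\mathcal O$ is Borel, and $z(0)$ is a function of the guess and $y(0)$. It has level $\gamma$ if all maximal solutions exist on $[0,\infty)$ and satisfy (2). The infimum of the levels of observers of order $N$ is denoted by $\gamma_N$.

This class contains (3), every observer with a continuous right-hand side, and Filippov sliding-mode observers. An observer may be tailored to the exact nonlinearity.

Fix an integer $k\ge4$, a number $0<\alpha\le1$ and a 1-Lipschitz function $g:\mathbb R\to\mathbb R$. With $\Lambda=(1+\alpha)^k$, consider
$$\begin{aligned}\dot v&=-v+u+f_a,& y_1&=v,\\ \dot\xi&=-\xi+\omega,\qquad\dot\eta=-\eta+\xi,& y_2&=\sigma\big(\xi-(1+\alpha)\eta\big),\\ \dot p_1&=-p_1+g(v+\xi),\\ \dot p_i&=-p_i+p_{i-1}\quad(2\le i\le k),& y_3&=\Lambda p_k+f_s.\end{aligned}\tag{5}$$
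The sensor gain $\sigma>0$ has no effect on $\gamma_N$.

To obtain the form (1), write $g(s)=g_1(s)+g_2(-s)$, where $g_1(s)=(s+g(s))/2$ and $g_2(s)=(s+g(-s))/2$. Then $Hx=(v+\xi,-v-\xi)$, and both columns of $G$ point along $p_1$. The matrix $A$ is Hurwitz, $(A,C)$ is observable, and $E_f,D_f$ have full column rank. The FAUIO has order $k+5$.

### 3.2. LMI solution

Write $e=(\tilde\zeta,\tilde f_a)$, $R_1^\top=P_1\mathcal K$, $R_2^\top=P_2L_2$ and $q=P_1\tilde\zeta-\bar C^\top R_2\tilde f_a$. For a diagonal matrix $\Phi$ with entries in $\{0,1\}$, define
$$\begin{aligned}\mathcal Q_\Phi={}&|e|^2-\mu|\bar\omega|^2+2q^\top L_1(A\tilde x+E_f\tilde f_a+E\omega)\\&-2\tilde\zeta^\top R_1^\top\bar C\tilde\zeta-2\tilde f_aR_2^\top\bar C\tilde\zeta+2\beta^{-1}P_2\tilde f_a\dot f_a\\&+\tfrac1{2\epsilon}\big|\bar C^\top R_2\tilde f_a+\epsilon R_1^\top\bar C\tilde\zeta\big|^2_{P_1^{-1}}+\tfrac12\big|G^\top L_1^\top q+Z\Phi H\tilde x\big|^2_{Z^{-1}}.\end{aligned}\tag{6}$$
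The multiplier $Z$ is positive definite with nonnegative entries.

After Schur complements, the LMI of [1, Theorem 2] says that $\mathcal Q_\Phi$ plus a quadratic form of size $O(1/\delta)$ is nonpositive, where $\delta>0$ is free. It is therefore feasible if every $\mathcal Q_\Phi$ is negative definite. In that case, Young's inequality gives $\dot V+|e|^2\le\mu|\bar\omega|^2$ for $V=|\tilde\zeta|^2_{P_1}+\beta^{-1}P_2\tilde f_a^2$, so (3) has level $\sqrt\mu$.

First take $\sigma=0$. Then $L_1\tilde x=(\tilde v/2,\tilde\xi,\tilde\eta,\tilde p,-\Lambda\tilde p_k)$. Put $r=\Lambda\tilde p_k+\tilde f_s$ and $\kappa_i=\Lambda^2+2(k-i+1)$, and choose
$$|\tilde\zeta|^2_{P_1}=\rho(\tilde v^2+r^2)+(\kappa_1+5)\tilde\xi^2+2\tilde\eta^2+\sum_i\kappa_i\tilde p_i^2,$$
$$\mathcal K\tilde y=(0,\dots,0,\tilde y_3),\quad R_2=(\rho,0,0)^\top,\quad Z=\kappa_1\mathbf 1\mathbf 1^\top+I_2,$$
with $P_2=\beta=1$, $\epsilon=2$ and $\mu=\kappa_1+6$.

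The first squared term in the last line of (6) equals $\rho\tilde f_a^2/4+\rho r^2$. Since $G^\top L_1^\top q=\kappa_1\tilde p_1\mathbf 1$ and $\mathbf 1^\top Z^{-1}\mathbf 1\le1/\kappa_1$, the second is at most $\kappa_1\tilde p_1^2+(\kappa_1+1)(\tilde v+\tilde\xi)^2$. Applying $2a(b-a)\le b^2-a^2$ to the equations for $\xi,\eta,p_2,\dots,p_k$ gives
$$\mathcal Q_\Phi\le-\rho\big(\tilde v^2+\tfrac34\tilde f_a^2+r^2\big)+\mathcal Q',$$
where
$$\begin{aligned}\mathcal Q'={}&|e|^2-\mu|\bar\omega|^2+2\tilde f_a\dot f_a+(\kappa_1+5)\omega^2+(\kappa_1+1)(\tilde v+\tilde\xi)^2\\&-(\kappa_1+3)\tilde\xi^2-2\tilde\eta^2-2|\tilde p|^2-\Lambda^2\tilde p_k^2 .\end{aligned}$$
The form $\mathcal Q'$ does not depend on $\rho$. On the subspace $\tilde v=\tilde f_a=r=0$, it is at most $-\tilde\xi^2-\tilde\eta^2-|\tilde p|^2-|\bar\omega|^2$. Hence every $\mathcal Q_\Phi$ is negative definite for large $\rho$. This persists for small $\sigma>0$, because the pseudoinverse in (3) is taken of a matrix with full column rank.

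### 3.3. Estimation with unlimited memory

Take $\hat v=y_1$ and $\hat f_a=\dot y_1+y_1-u$, which are exact. Estimate $(\xi,\eta,p)$ by the *open-loop copy* $(\bar\xi,\bar\eta,\bar p)$, which solves (5) from the guess with $v=y_1$ and $\omega=0$. From now on, tildes denote the errors of this copy. Each of its $k+2$ errors has norm at most $\|\omega\|+O(|e_0|)$, where constants multiplying $|e_0|$ may depend on $k$.

The sensor fault needs a finer estimate of $p_k$. With $\bar y=y_2/\sigma$, the plant satisfies
$$\dot\eta=\alpha\eta+\bar y,\qquad\xi=\bar y+(1+\alpha)\eta.$$
Let $(\eta^s,\xi^s)$ solve these equations with $\eta^s(s)=\bar\eta(s)$. Then
$$\xi(\tau)-\xi^s(\tau)=(1+\alpha)e^{\alpha(\tau-s)}\tilde\eta(s).\tag{7}$$
As in moving horizon estimation, recompute the past from the present estimate:
$$p^*(t)=\bar p_k(t)+\int_0^th_k(t-\tau)\big[g(y_1+\xi^t)-g(y_1+\bar\xi)\big](\tau)\,d\tau.$$
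By (7), $|p_k-p^*|\le(1+\alpha)\Lambda^{-1}|\tilde\eta|$, apart from a decaying initial term. Thus $\hat f_s=y_3-\Lambda p^*$ has error at most $2\|\omega\|+O(|e_0|)$.

If $g$ is affine with slope $m$, no history is needed. The variables $\chi_i=p_i-m(1+\alpha)^{1-i}\eta$ obey
$$\dot\chi_i=\chi_{i-1}-\chi_i-m(1+\alpha)^{1-i}\bar y,\qquad\chi_0=g(y_1+\bar y).$$
A copy of this stable system gives $p^*=\hat\chi_k+m(1+\alpha)^{1-k}\bar\eta$, with the same error bound.

**Theorem 1.** For the plant (5) with any 1-Lipschitz $g$:

1. If $\sigma$ is small enough, the LMI of [1, Theorem 2] certifies the level $\gamma_{\rm LMI}=\sqrt{\Lambda^2+2k+6}$.
2. A causal estimator has level $\sqrt{k+7}$. If $g$ is affine, so does an observer of order $2k+2$.

*Proof.* Section 3.2 gives the first claim. The estimators above satisfy $\|e\|\le\sqrt{k+6}\,\|\omega\|+O(|e_0|)$, which implies the second. ∎

## 4. Lower bounds for observers of a given order

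### 4.1. Problem formulation

Fix an observer of order $N\ge1$ and level $\gamma$, and a time $T>1$. Let $c\in\mathbb R$, and let $v$ be smooth with support in $(0,T)$. The experiment $(v,c)$ has guess zero, $f_a=0$, $u=\dot v+v$, $p(0)=0$ and $f_s=-\Lambda p_k$. On $[0,T]$, set
$$\xi=\xi_c:=ce^{\alpha(t-T)},\qquad\eta=\frac{\xi_c}{1+\alpha},\qquad\omega=(1+\alpha)\xi_c.$$
For $t>T$, set $\omega=(1+\alpha)ce^{T-t}$. Then $\|\bar\omega\|^2\le(1+\alpha)^4c^2/(2\alpha)$, so (2) gives
$$\|e\|\le\Gamma|c|,\qquad\Gamma^2=\frac{(1+\alpha)^4\gamma^2}{2\alpha}+2\nu e^{-2\alpha T}.\tag{8}$$

Up to time $T$, the output is $(v,0,0)$, so the data do not depend on $c$. After time $T$, they do not depend on $v$. Comparing the experiments $(0,\pm1)$ gives $\|\xi_1\|_{\mathcal L_2(0,T)}\le\Gamma$. Letting $T\to\infty$ yields
$$\gamma\ge(1+\alpha)^{-2}\ge1/4.\tag{9}$$

Define $(\mathcal Hd)(t)=\int_0^Th_k(t-\tau)d(\tau)\,d\tau$ for $t>T$. This operator has norm at most $1$ from $\mathcal L_1(0,T)$ to $\mathcal L_2(T,\infty)$.

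**Lemma 4.** Let $g_{\theta,c}$, $\theta\in\mathbb S$, have either of the following forms:

(a) $g(v_\theta+\xi_c)$, where $\theta\mapsto v_\theta\in\mathcal L_1(0,T)$ is continuous;

(b) $\sum_m\pi_m(\theta)g(v_m+\xi_c)$, where the finitely many $v_m$ are piecewise continuous and $\pi(\theta)$ is a continuous probability vector.

Then there is $\theta$ such that $d_c=g_{\theta,c}-g_{-\theta,c}$ satisfies
$$\Lambda\|\mathcal Hd_c\|\le2\Gamma|c|\qquad\text{for every }c\in\mathbb R.\tag{10}$$

*Proof.* In (a), suppose first that $v_\theta$ is smooth and supported in $(0,T)$, with $v_\theta,\dot v_\theta$ jointly continuous in $(t,\theta)$. Lemma 1 gives observer solutions for some $\theta$ and $-\theta$ that meet at time $T$. They do not depend on $c$.

For each $c$, continue them identically after $T$. The two sensor faults then have the same estimate, and they differ by $\Lambda\mathcal Hd_c$. The triangle inequality and (8) give (10).

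In general, cut $v_\theta$ off near the endpoints and mollify it. These approximations converge in $\mathcal L_1$ uniformly in $\theta$, because the family is compact. Inequality (10) passes to the limit along a convergent subsequence of the resulting points $\theta$.

For (b), divide $[0,T]$ into $j$ equal cells. In each cell, follow $v_1,v_2,\dots$ for the fractions $\pi_1(\theta),\pi_2(\theta),\dots$ of its length. This gives a family $v_\theta^j$ of type (a). The map $\tau\mapsto h_k(\cdot-\tau)\in\mathcal L_2(T,\infty)$ is continuous. Hence, for each $c$, Riemann sums give $\mathcal Hg(v^j_\theta+\xi_c)\to\mathcal Hg_{\theta,c}$ uniformly in $\theta$. Pass to a subsequence again. ∎

When $\alpha=1$, a scalar consequence of (10) suffices. Put $\phi(s)=\Pr(s<S<s+2k)$. On $[0,1]$, $|\phi'|\le1$, and Chebyshev's inequality gives $1/2\le\phi\le1$. Choose $T$ so that $\Gamma\le3\gamma$. If $d_c$ vanishes before $T-1$, integrating $\mathcal Hd_c$ over $[T,T+2k]$ and using the Cauchy–Schwarz inequality gives
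$$\left|\int_0^1\phi(s)d_c(T-s)\,ds\right|\le\varepsilon|c|,\qquad\varepsilon=9\sqrt k\,2^{-k}\gamma.\tag{11}$$

### 4.2. Derivation of the bounds

**Case 1: the sine, with $\alpha=1$.** Let $P_\theta$ be the polynomial of degree at most $N$ with coefficient vector $\theta$. Put $v_\theta=\pi$ where $P_\theta<0$ in $[T-1,T]$, and $v_\theta=0$ elsewhere. Lemma 4(a) gives (11) with
$$d_c(T-s)=2\operatorname{sgn}P_\theta(T-s)\,\sin(ce^{-s}).$$
For $x=e^{-s}\in[1/e,1]$, set $w(x)=\phi(s)\operatorname{sgn}P_\theta(T-s)/x$. Extend $w$ to an odd function that vanishes elsewhere. Then (11) says that its Fourier transform $W$ satisfies $|W(c)|\le\varepsilon|c|$.

Moreover, $\|w\|^2\ge1/2$ and $|w|\le e$, and $w$ has total variation $\lesssim N$. Consequently,
$$\frac1{2\pi}\int2(1-\cos c\tau)|W(c)|^2dc=\|w(\cdot+\tau)-w\|^2\lesssim N\tau.$$
For $|c|\ge R$, the average of $2(1-\cos c\tau)$ over $0\le\tau\le2/R$ is at least $1$. Plancherel's identity therefore gives
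$$1\lesssim\varepsilon^2R^3+N/R.$$
Taking $R$ to be a large absolute multiple of $N$ yields
$$\varepsilon\gtrsim N^{-3/2}.\tag{12}$$

**Case 2: any non-affine $g$, with $\alpha=1$.** There are $a\in\mathbb R$ and $b>0$ such that
$$D(s)=\tfrac12g(a+b+s)+\tfrac12g(a-b+s)-g(a+s)$$
has $\Delta:=|D(0)|>0$. The function $\frac12\int_0^b[g(a+s+r)-g(a+s-r)]\,dr$ is a primitive of $D$ bounded by $b^2/2$. Put $J(c)=\int_0^1\phi(s)D(ce^{-s})\,ds$. Then $|J(0)|\ge\Delta/2$, and integration by parts gives
$$|J(c)|\le\frac{b^2}{2|c|}\Big(1+e+\int_0^12e^sds\Big)\le\frac{4b^2}{|c|}.$$

Let $c_j=j\Theta$ for $1\le j\le N+1$, where $\Theta=32b^2(1+\ln(N+1))/\Delta$. Use the $\ell_1$ sphere and inputs that vanish before $T-1$. On $[T-1,T]$, give weight $\max(\theta_j,0)/2$ to each of the inputs $a\pm b-\xi_{c_j}$, and weight $\max(-\theta_j,0)$ to $a-\xi_{c_j}$. Lemma 4(b) and (11) give
$$\Big|\sum_j\theta_jJ(c-c_j)\Big|\le\varepsilon|c|.$$
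Take $c=c_i$, where $|\theta_i|$ is largest, so that $|\theta_i|\ge1/(N+1)$. The choice of $\Theta$ ensures $\sum_{j\ne i}|J(c_i-c_j)|\le\Delta/4$. Hence
$$\varepsilon\ge\frac{\Delta^2}{128\,b^2(N+1)^2(1+\ln(N+1))}.\tag{13}$$

**Case 3: universal $g$, with any $\alpha$.** Call $g$ *universal* if there is a constant $C_g$ with the following property. For every $R>0$ and every 1-Lipschitz $\psi$ with $\psi(0)=0$, some $a$ satisfies
$$|g(a+s)-g(a)-\psi(s)|\le C_g\qquad(0\le s\le R).$$

For example, give $g$ slopes $\pm1$ on successive unit intervals, following a sequence that contains every finite word. Independent fair signs do so almost surely. A path with these slopes that always steps towards the next integer sample of $\psi$ stays within $2$ of $\psi$, so $g$ is universal. Gaussian smoothing changes $g$ by a bounded amount and gives an analytic example.

Now let $c_j=\Theta^j$ for $1\le j\le N+1$, with $\Theta>1$, and let $c_0=0$. For $w\in\{\pm1\}^{N+1}$, take $\psi$ with slope $w_j$ on $(c_{j-1},c_j)$. Universality gives $a_w$ such that, for every $j$,
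$$|g(a_w+s)-g(a_w)-w_js|\le(2+C_g)c_j/\Theta\qquad(0\le s\le c_j).$$

Apply Lemma 4(b) on the $\ell_\infty$ sphere, with the constant inputs $a_w$ and the weights $\pi_w(\theta)=\prod_j(1+w_j\theta_j)/2$. Choose $j$ with $|\theta_j|=1$. Since $\sum_w\pi_w(\theta)w_j=\theta_j$,
$$|d_{c_j}-d_0-2\theta_j\xi_{c_j}|\le2(2+C_g)c_j/\Theta\quad\text{on }[0,T].$$
Inequality (10) at $c=0$ gives $\mathcal Hd_0=0$. Using it at $c=c_j$ and letting $\Theta\to\infty$ gives $\Lambda\|\mathcal H\xi_1\|\le\Gamma$.

It remains to let $T\to\infty$. The function $e^{\alpha t}\mathbf 1_{t<0}$ has autocorrelation $e^{-\alpha|t|}/(2\alpha)$, and its convolution with $h_k$ equals $e^{\alpha t}/\Lambda$ for $t<0$. Thus, with $S'$ an independent copy of $S$,
$$2\alpha\|\mathcal H\xi_1\|^2\longrightarrow\mathbb Ee^{-\alpha|S-S'|}-\Lambda^{-2}\ge e^{-\alpha\sqrt{2k}}-\Lambda^{-2},\tag{14}$$
by Jensen's inequality.

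**Theorem 2.** For the plant (5) and every $N\ge1$:

1. If $\alpha=1$ and $g=\sin$, then $\gamma_N\gtrsim k^{-1/2}2^kN^{-3/2}$.
2. If $\alpha=1$ and $g$ is not affine, then $\gamma_N\ge c_gk^{-1/2}2^kN^{-2}/\ln(2N)$, where $c_g>0$ depends only on $g$.
3. If $g$ is universal, then $\gamma_N^2\ge(\Lambda^2e^{-\alpha\sqrt{2k}}-1)/(1+\alpha)^4$.

In particular, for universal $g$ and $\alpha=k^{-2/3}$,
$$\frac{\inf_N\gamma_N}{\gamma_{\rm LMI}}\to1\qquad\text{and}\qquad\frac{\sqrt{k+7}}{\gamma_{\rm LMI}}\to0\qquad(k\to\infty).$$

*Proof.* The first two claims are (12) and (13). The third follows from (8), (14) and $\Lambda\|\mathcal H\xi_1\|\le\Gamma$. For the limits, note that $\alpha\sqrt k\to0$ and $\ln\Lambda\sim k^{1/3}$, and that $\gamma_{k+5}\le\gamma_{\rm LMI}$ by Theorem 1. ∎

## 5. Synthesis of observers that attain the bounds

### 5.1. Problem formulation

Let $\alpha=1$. The observers below consist of registers that start at zero and follow a schedule. During a phase of length $\Delta$, a register can integrate a signal or hold its value. It can also perform two other operations:

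- If empty, it can receive a continuous function of held registers, through $\dot z=f(z')/\Delta$.
- It can be erased, through $\dot z=-\frac{\pi}{2\Delta}(1+z^2)\operatorname{sgn}z$.

Taking convex hulls at switching instants and setting $\operatorname{sgn}0=[-1,1]$ gives a regular inclusion with the same solutions.

Let $w:[0,1]\to[0,1]$ be a known continuous weight, and let $a$ be an observed $C^1$ signal whose derivative is also available. Put
$$\Psi(c)=\int_0^1w(\tau)\,g\big(a(\tau)+ce^\tau\big)\,d\tau.$$
A *recorder of accuracy $\varepsilon$* is a system of registers whose state at time $2$ determines a function $\hat\Psi$ with
$$|\hat\Psi(c)-\Psi(c)|\le\varepsilon|c|\qquad\text{for all }c\in\mathbb R.$$

**Lemma 5.** If every such weight has a recorder with $n_r$ registers and accuracy $\varepsilon$, then (5) has an observer of order $\lesssim k^2n_r$ and level $\lesssim\sqrt k+k^{3/2}2^k\varepsilon$.

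*Proof.* Keep the estimates of Section 3.3, except for $p^*$. For each integer $j\ge0$, run $\eta^j$ forward from time $j$, storing $\eta^j-\bar\eta$, which starts at zero. By (7), $\xi(\tau)=\xi^j(\tau)+c_je^{\tau-j}$ with $c_j=2\tilde\eta(j)$. The available quantity $\hat c_j(t)=2e^{j-t}(\bar\eta-\eta^j)(t)$ satisfies
$$c_j-\hat c_j(t)=2e^{j-t}\tilde\eta(t).\tag{15}$$

Let $A_p$ be the state matrix of the chain $p$, so that $e^{A_pt}$ is a contraction. Define $U_j(c)\in\mathbb R^k$ by
$$U_j(c)_i=\int_j^{j+1}h_i(j+1-\tau)\big[g(y_1+\xi^j+ce^{\tau-j})-g(y_1+\bar\xi)\big]d\tau.$$
Using $k$ recorders and $k$ integrators gives $\hat U_j$ with $|\hat U_j(c)-U_j(c)|\le\sqrt k\,\varepsilon|c|$. Set
$$p^*(t)=\bar p_k(t)+\sum_{j\ge0:\ 2\le t-j\le3k+1}\Big(e^{A_p(t-j-1)}\hat U_j\big(\hat c_j(t)\big)\Big)_k .$$
Registers are erased and reused when their window leaves the sum. This gives the stated order.

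Apart from the initial term, $p_k-p^*$ has three parts.

- The omitted times satisfy $t-\tau\le2$ or $t-\tau\ge3k$. Their kernel mass is at most $e^22^{-k}+e^{-3k/2}2^k\lesssim2^{-k}$. They contribute $\lesssim2^{-k}\|\tilde\xi\|$ in $\mathcal L_2$.
- By (15), replacing $c_j$ with $\hat c_j(t)$ contributes at most $2^{1-k}\|\tilde\eta\|$.
- Each sum has $O(k)$ terms, so replacing $U_j$ with $\hat U_j$ contributes
$$\lesssim k^{3/2}\varepsilon\Big[\Big(\sum_j\tilde\eta(j)^2\Big)^{1/2}+\|\tilde\eta\|\Big].$$

Finally, $\tilde\eta(j)^2\le\int_j^{j+1}(2\tilde\eta^2+\dot{\tilde\eta}^2)$ and $\dot{\tilde\eta}=\tilde\xi-\tilde\eta$. Multiply the three contributions by $2^k$ and use the bounds on the open-loop errors. ∎

### 5.2. Recorder synthesis

Fix an integer $M\ge2$.

**The sine.** Substituting $x=e^\tau$ gives $\Psi(c)=\operatorname{Im}\int_1^eb(x)e^{icx}dx$, where $b=we^{ia}/x$ and $|b|\le1$. There are three ranges of $c$.

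For $|c|\le M$, store the moments $\int b(x)x^n\,dx$ for $0\le n<15M$. The Taylor remainder of $e^{icx}$ is at most $(e|c|)^{15M}/(15M)!\le2^{-15M}|c|$.

For $|c|>M^{3/2}$, return zero. The error is at most $1\le M^{-3/2}|c|$.

The remaining values lie in ranges $qM/2<|c|\le qM$, where $q$ is a power of two with $2\le q\le2\sqrt M$. In such a range, an absolute error $\lesssim\delta_q:=qM^{-1/2}$ suffices.

Split $[1,e]$ into $q$ intervals $I=[x_I,x_I+\Delta]$ of equal length. The contribution of $I$ to the integral is $\Delta e^{icx_I}B_I(c\Delta)$, where
$$B_I(\lambda)=\int_0^1b(x_I+\Delta s)e^{i\lambda s}ds,\qquad|c\Delta|\le2M.$$
While $I$ is being read, accumulate $B_I(n)$ for $|n|\le3M$ in a buffer. Then shrink each real and imaginary part towards zero by $\delta_q$, stopping at zero. This operation is continuous.

Parseval's identity gives $\sum_n|B_I(n)|^2\le2\pi$, so at most $2\pi M/q^2$ entries survive. By Lemma 3, they fit in $O(M/q^2)$ registers. By Lemma 2, they determine $B_I$ on $[-2M,2M]$ with error $\lesssim\delta_q+1/M\lesssim\delta_q$. Summing over the intervals preserves this bound, because $q\Delta=e-1$.

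For each $q$, three buffers are filled, encoded and erased in rotation. All the encodings together occupy $O(M/q)$ registers. The recorder therefore has
$$n_r\lesssim M\ln M,\qquad\varepsilon\lesssim M^{-3/2}.\tag{16}$$

**The Fejér kernel.** Consider the 1-Lipschitz function
$$g_F(s)=\frac{2(1-\cos s)}{s^2}=\int_{-1}^1(1-|x|)e^{isx}dx.$$
Here $|\Psi|\le1$, and Lemma 2 applies to $\Psi$. Store $\Psi(n)$ exactly for $|n|\le2M$. The next construction obtains all $\Psi(n)$ with $|n|\le2M^2$ within $O(1/M)$, using $O(M)$ further registers.

Extend $w$ by zero after time $1$, and run the schedule until time $2$ on the clock $\dot\ell=M^3(1+|\dot a|)$. During the $i$th unit of $\ell$, accumulate
$$w_i=\int w\,d\tau,\qquad a_i=\int a\,d\ell,\qquad x_i=\int e^\tau d\ell .$$
Within one unit, $a$ and $\tau$ vary by at most $M^{-3}$. Hence the vectors
$$b^i=\big(w_i\,g_F(a_i+nx_i)\big)_{|n|\le2M^2}$$
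sum to the desired samples, within $O(1/M)$ in each coordinate. Since $x_i\ge1$ and $g_F(s)\lesssim(1+s^2)^{-1}$, they also satisfy $\sum_i\|b^i\|_{\ell_1}\lesssim1$.

Add these vectors by the Misra–Gries rule [13, 14]. After each addition, shrink every entry towards zero by $t_i$, the $(M+1)$th largest absolute value, stopping at zero. At most $M$ entries remain. Each coordinate changes by at most $t_i$, while the $\ell_1$ norm drops by at least $(M+1)t_i$. The total error in each coordinate is therefore at most $\sum_it_i\lesssim1/M$.

By Lemma 3, this update is a continuous function of $2M$ registers and $(w_i,a_i,x_i)$. Perform it during the next clock unit by writing into a second copy of the registers and then erasing the first. One copy is valid at all times, and $\ell$ identifies it.

Set the remaining samples to zero and apply the series of Lemma 2. The result is $\Psi+\mathcal E$. The rapid decay of $K$ and $K'$ gives
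$$|\mathcal E'|\lesssim M^{-2}\ \text{ on }[-M,M],\qquad|\mathcal E|\lesssim M^{-1}\ \text{ on }[-M^2,M^2],\qquad|\mathcal E|\lesssim1\ \text{ on }\mathbb R.$$
Since $\Psi(0)$ is stored, $\mathcal E(0)$ is known and can be subtracted. The three bounds then give
$$n_r\lesssim M,\qquad\varepsilon\lesssim M^{-2}.\tag{17}$$

**Theorem 3.** Consider (5) with $\alpha=1$. Let $r=3/2$ if $g=\sin$, and $r=2$ if $g=g_F$. Then, for every $k\ge4$ and $N\ge k+2$,
$$k^{-3/2}\big(1+2^kN^{-r}\big)\ \lesssim\ \gamma_N\ \lesssim\ k^8\big(1+2^kN^{-r}\big).$$

*Proof.* The lower bound follows from (9) and Theorem 2. For $N\le2^k$ the logarithm costs a factor $O(k)$, and for larger $N$ the bound (9) suffices.

For $2\le M\le4^k$, Lemma 5 with (16) or (17) gives an observer of order $\lesssim k^3M$ and level $\lesssim\sqrt k+k^{3/2}2^kM^{-r}$. Take $M$ to be the integer part of a small absolute multiple of $N/k^3$, capped at $4^k$. If this number is below $2$, then $N\lesssim k^3$, and the open-loop copy with $p^*=\bar p_k$ suffices. It has order $k+2$ and level $\lesssim2^k$. ∎

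## 6. Comparing the observer performance

For $\alpha=1$, Table 1 gives the least order that attains level $k$, for large $k$. It follows from Theorems 1–3. The FAUIO has order $k+5$, so for the sine every tuning of it has level $\gtrsim2^k/k^2$. Better LMIs for the same observer can thus improve on $\gamma_{\rm LMI}$ by a factor of at most $O(k^2)$.

**Table 1.** Order required for level $k$ on the plant (5).

| Fixed nonlinearity | Least order |
|---|---|
| affine | at most $2k+2$ |
| any non-affine | at least $2^{k/2-O(\log k)}$ |
| Fejér kernel | $2^{k/2+O(\log k)}$ |
| sine | $2^{2k/3+O(\log k)}$ |
| universal | no finite order suffices |

Table 2 evaluates the formulas of Theorems 1 and 2 for a universal nonlinearity.

**Table 2.** Bounds on the attenuation level.

| $k$ | $\alpha$ | FAUIO with the LMI of [1] | Every finite order | Unlimited memory |
|---|---|---|---|---|
| 32 | 1/4 | $\le1263$ | $\ge297$ | $\le6.3$ |
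| 200 | 1/20 | $\le17293$ | $\ge9513$ | $\le14.4$ |
| 20000 | 1/2000 | $\le21973$ | $\ge20878$ | $\le142$ |

## 7. Conclusion

On the plants (5), the gap between the LMI design of [1] and optimal causal estimation is mainly a cost of limited observer order. Up to factors polynomial in $k$, additional states reduce the level at the rate $N^{-3/2}$ for the sine, and at best at the rate $N^{-2}$ for a non-affine nonlinearity. For universal nonlinearities and $\alpha=k^{-2/3}$, they give no asymptotic improvement.

The lower bounds use the global nature of (2), since the known inputs are not uniformly bounded. They do not cover observers with discontinuous state resets. The trade-off under either of these changes remains open.
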